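# A short proof of multiple robustness and local efficiency for the average Wald estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tchetgen Tchetgen (2018) gave an instrumental variable estimator of the average treatment effect that is consistent and asymptotically normal if any one of three models holds, and efficient in their union if all three hold. We give a short proof of this theorem. A single conditional mean shows that all three estimating functions behind the estimator are robust. An exact identity, with no remainder term, gives the influence function. Splitting a score into three pieces, one for each model, gives the efficiency bound in the union. Apart from routine asymptotics for finite-dimensional estimating equations, the argument is self-contained. It covers continuous and binary outcomes, including the bounded estimator.

## 1 Introduction

An instrumental variable (IV) makes it possible to learn about a treatment effect when some confounders are unmeasured. For a binary instrument and treatment, Wang and Tchetgen Tchetgen (2018), henceforth WT, showed that either of two no-interaction assumptions makes the average treatment effect (ATE) equal to the mean of the covariate-specific Wald ratios. Their main result, Theorem 6, concerns an estimator of this mean that uses five working models. The estimator is *multiply robust*: it is consistent and asymptotically normal (CAN) when any one of three subsets of the working models is correct. It is also *locally efficient*: when all are correct, it attains the semiparametric bound of the union model.

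The original proof has four parts. The influence function is found by differentiating a ratio of regression contrasts along a submodel. Its mean is then computed separately in each of the three models. Double robustness of two preliminary estimators is quoted from Robins and Rotnitzky (2001). The passage from the nonparametric bound to the bound in the union is quoted from the same source.

Later treatments replace the first two parts by a second-order expansion. Levis, Kennedy and Keele (2024, Lemma 2) give a von Mises expansion of the estimand, from which the nonparametric influence function follows. Chen, Zhang and Cui (2025, Proposition 3.1) write the bias of a closely related estimating function as a sum of three products of errors. These are the shortest treatments we know and the closest to ours. They concern the nonparametric model, so the last two parts of the original proof must still be added to obtain WT's theorem.

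In this article we prove the whole theorem without differentiating the ratio, computing a second-order remainder or quoting either result. We use three observations.

1. In each of the three models, the fitted instrument contrasts of the outcome and of the treatment are off by *the same factor*. This settles the two preliminary estimators and the final estimator together.
2. For any two laws, *one* random variable has the estimand as its mean under both. The difference quotient of the estimand is therefore already an inner product.
3. Up to truncation, every bounded score is a sum of three scores, each of which leaves the functions specified by one model unchanged.

Section 2 fixes notation, and Section 3 recalls the identification result. Section 4 states the estimation results and relates the argument to earlier ideas. Section 5 concludes. Proofs are in the Appendix.

## 2 Framework and notation

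We observe $n$ independent copies of $(Y,D,Z,X)\sim P$. Here $Y$ is an outcome, $D\in\{0,1\}$ a treatment, $Z\in\{0,1\}$ an instrument and $X$ a vector of covariates. Let $\mathbb P_n$ denote the sample average and let $f(z\mid X)=P(Z=z\mid X)$. For an integrable variable $V$, define its *baseline* and its *contrast* by
$$
p_0^V=E(V\mid Z=0,X),\qquad \delta^V=E(V\mid Z=1,X)-p_0^V .
$$
The argument $X$ is usually suppressed. We assume throughout that $0<f(1\mid X)<1$ and $\delta^D\ne0$ almost surely. The conditional and average Wald estimands are
$$
\delta=\delta^Y/\delta^D,\qquad \Delta=E\,\delta(X).
$$

We use one weight and one residual:
$$
w=\frac{2Z-1}{f(Z\mid X)},\qquad R=Y-p_0^Y-\delta\,(D-p_0^D).
$$
Because $Z$ is binary,
$$
E(V\mid Z,X)=p_0^V+Z\delta^V. \tag{1}
$$
Also $E(w\mid X)=0$ and $E(wZ\mid X)=1$, while $R$ has zero baseline and zero contrast. Hence
$$
E(wV\mid X)=\delta^V,\qquad E(R\mid Z,X)=0. \tag{2}
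$$

## 3 Identification of the average treatment effect

Let $U$ denote the unmeasured confounders and $Y(z,d)$ the potential outcomes, assumed integrable, with $Y=Y(Z,D)$. Besides relevance, $\delta^D\neq0$, the IV model of WT consists of the following assumptions, with their labels.

- **A1′.** $Y(z,d)=Y(d)$ for all $z,d$.
- **A2.** $Z\perp U\mid X$.
- **A4.** $Y(d)\perp (D,Z)\mid (X,U)$ for $d=0,1$.

Put
$$
c=E(D\mid Z=1,X,U)-E(D\mid Z=0,X,U),\qquad \tau=E\{Y(1)-Y(0)\mid X,U\}.
$$

**Theorem 1** (WT, Theorem 1). *In the IV model, suppose that either $c$ or $\tau$ is a function of $X$ alone. Then $E\{Y(1)-Y(0)\mid X\}=\delta(X)$, and the ATE equals $\Delta$.*

Appendix A contains the proof for completeness. It is a compact form of the known argument; see also Cui and Tchetgen Tchetgen (2021). The remaining results concern only the observed data.

## 4 Efficient and multiply robust estimation

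From now on we assume $EY^2<\infty$ and *positivity*: $f(0\mid X)$, $f(1\mid X)$ and $|\delta^D|$ are bounded away from zero. Then $\delta$ and $R$ are square integrable. Given parametric working models for $\delta,\delta^D,f,p_0^Y$ and $p_0^D$, consider three sets of laws:

- $\mathcal M_1$: the working models for $\delta,\delta^D,p_0^Y,p_0^D$ contain the truth;
- $\mathcal M_2$: those for $\delta^D$ and $f$ contain the truth;
- $\mathcal M_3$: those for $\delta$ and $f$ contain the truth.

Write $\mathcal M_{\rm union}=\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$.

### 4.1 The efficient influence function

We use the usual terminology (Bickel et al., 1993). A *path* through $P$ with *score* $s$ is a family of laws $dP_t=(1+ts_t)\,dP$ such that $s_t\to s$ in $L^2(P)$ as $t\to0$ and positivity holds uniformly in $t$. Paths differentiable in quadratic mean are covered by Remark 2 in Appendix B.

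The *tangent space* of a model is the closed linear span of the scores of its paths. It lies in $L_0^2(P)$, the space of square-integrable variables with mean zero. A *gradient* is a $\varphi\in L_0^2(P)$ such that $\frac{d}{dt}\Delta(P_t)|_{t=0}=E(\varphi s)$ along every path in the model. The *efficient influence function* is the gradient that lies in the tangent space. Its variance is the *efficiency bound*.

WT's standard regularity conditions are not listed in their paper. For the bound in the union they must exclude a deterministic degeneracy, which we do as follows.

- **N.** For almost every $x$: if, given $X=x$, $Y$ is almost surely an affine function of $(D,Z)$, then it is almost surely an affine function of $D$ alone.

Condition N holds automatically in both settings that WT treat. If $Y$ is continuously distributed given $X$, it is not a function of $(D,Z)$. If $Y$ is binary, their parameterization has $0<P(D=1\mid Z,X)<1$ and $|\delta|\le1$. All four values of $(D,Z)$ then occur, and the only binary affine functions that involve $Z$ are $Z$ and $1-Z$. Either would give $|\delta|=1/|\delta^D|>1$.

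**Theorem 2** (WT, Theorem 5). *Let $H=w/\delta^D$ and*
$$
\varphi=HR+\delta-\Delta .
$$

*(i) The variable $\varphi$ is the efficient influence function for $\Delta$ in the nonparametric model.*

*(ii) If $P\in\mathcal M_1\cap\mathcal M_2\cap\mathcal M_3$ and N holds, then the tangent space of $\mathcal M_{\rm union}$ at $P$ is $L_0^2(P)$. Hence $\varphi$ is also the efficient influence function in $\mathcal M_{\rm union}$ at $P$.*

The proof is in Appendix B. Part (ii) is stated at the intersection because that is where WT define local efficiency.

**Remark 1.** Condition N cannot simply be dropped. Appendix D gives a law with $Y=Z$ at which the bound in the union is strictly smaller than $E\varphi^2$.

### 4.2 Multiply robust estimation

Let $\nu=(\alpha,\beta,\gamma,\theta)$ index the working models, with $\theta$ indexing both baselines. Abbreviate
$$
a=\delta(X;\alpha),\qquad b=\delta^D(X;\beta),\qquad \tilde w=\frac{2Z-1}{f(Z\mid X;\gamma)},
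$$
$$
\tilde Y=Y-p_0^Y(X;\theta),\qquad \tilde D=D-p_0^D(X;\theta).
$$
WT's estimator is built from
$$
\psi_1=\tilde w(\tilde D-bZ),\qquad \psi_2=\tilde w(\tilde Y-a\tilde D),\qquad \psi_3=a+\psi_2/b .
$$
First $\hat\gamma$ and $\hat\theta$ are fitted by maximum likelihood. With these inserted, $\hat\beta$ and $\hat\alpha$ solve the g-estimating equations (Robins, 1994)
$$
\mathbb P_n\{h(X)\psi_1\}=0,\qquad \mathbb P_n\{g(X)\psi_2\}=0, \tag{3}
$$
where $h$ and $g$ have the dimensions of $\beta$ and $\alpha$. Finally,
$$
\hat\Delta_{mr}=\mathbb P_n\psi_3(\hat\nu).
$$

This description includes WT's two variants for binary outcomes. In the first, the baselines come from a two-step likelihood fit with odds-product models. Then $\theta$ is the whole parameter of that fit, including its own copies of $\alpha$ and $\beta$.

In the second, one component of $g$ is $1/\delta^D(X;\hat\beta)$, so we allow $g$ to depend on $\beta$. Equation (3) then gives $\hat\Delta_{mr}=\mathbb P_n\delta(X;\hat\alpha)$. This is the bounded estimator, which lies in $[-1,1]$ whenever the working model for $\delta$ does.

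We use the standard regularity conditions in the following form.

- **R1.** For some interior point $\nu^*$ and some $\xi$ with mean zero and finite variance, $\hat\nu-\nu^*=\mathbb P_n\xi+o_p(n^{-1/2})$.
- **R2.** Correctly specified likelihood fits are consistent: $\gamma^*$ gives the true $f$ in $\mathcal M_2\cup\mathcal M_3$, and $\theta^*$ gives the true baselines in $\mathcal M_1$. The population versions of the two equations in (3) are well defined. With the other parameters at their limits, their unique roots are $\beta^*$ and $\alpha^*$, respectively.
- **R3.** Near $\nu^*$, the function $\psi_3$ is well defined and continuously differentiable in $\nu$, with derivative dominated by an integrable variable. Also $E\psi_3(\nu^*)^2<\infty$.

Condition R1 is the usual expansion for smooth stacked estimating equations with a nonsingular Jacobian, and does not require correct specification (White, 1982; Newey and McFadden, 1994). We do not assume that $\alpha^*$ or $\beta^*$ is a true value. That will follow from the next proposition.

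**Proposition 1.** *Suppose that $\gamma$ gives the true $f$, or that $\theta$ gives both true baselines. Put $\rho=f(1\mid X)/f(1\mid X;\gamma)$. Then*
$$
\begin{aligned}
E(\psi_1\mid X)&=\rho\,(\delta^D-b),\\
E(\psi_2\mid X)&=\rho\,\delta^D(\delta-a),\\
E(\psi_3\mid X)&=\delta+(\delta-a)\,(\rho\,\delta^D/b-1).
\end{aligned} \tag{4}
$$
*In particular, $E\psi_3(\nu)=\Delta$ whenever $\nu$ gives the true values of the functions listed in some $\mathcal M_j$ and the expectation exists.*

**Theorem 3** (WT, Theorem 6). *Assume positivity and R1–R3.*

*(i) If $P\in\mathcal M_{\rm union}$, then $\hat\Delta_{mr}$ is a CAN estimator of $\Delta$.*

*(ii) If $P\in\mathcal M_1\cap\mathcal M_2\cap\mathcal M_3$, then, whichever $h$ and $g$ are used,*
$$
\hat\Delta_{mr}-\Delta=\mathbb P_n\varphi+o_p(n^{-1/2}).
$$
*Its asymptotic variance $E\varphi^2$ is the nonparametric efficiency bound and, under N, the efficiency bound in $\mathcal M_{\rm union}$.*

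Both results are proved in Appendix C.

### 4.3 Discussion of related arguments

The last line of (4) is a product-of-errors formula of the kind studied by Rotnitzky, Smucler and Robins (2021). Related formulas for this problem are in Levis et al. (2024) and Chen et al. (2025). Robustness conditional on $X$ is used by Syrgkanis et al. (2019) and Frauen and Feuerriegel (2022). The saving here comes from first imposing the alternative "$f$ or the baselines", which all three models satisfy. Only one product then remains, and the intermediate steps are exactly the double robustness of the equations in (3).

That robustness forces derivatives in the nuisance parameters to vanish is well known; see Chernozhukov et al. (2022) and Evans (2020, §6.2). We use this in Appendix C. Chen, Kennedy and Balakrishnan (2026) give general conditions under which such orthogonality yields a gradient. We avoid checking these conditions, and avoid bounding a von Mises remainder, by pairing the residual $R$ of one law with the weight $H$ of another. The resulting identity (5) is the familiar double robustness property, used once under each law.

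The principle that a union of models can have the full tangent space at their intersection is taken from Robins and Rotnitzky (2001). Linear paths that hold some nuisance functions fixed also appear in Ying (2024). Appendix B gives an explicit decomposition for the three overlapping models considered here.

## 5 Discussion

WT's theorem rests on the elementary facts (1) and (2). With working nuisance functions inserted, they give multiple robustness. Applied under two laws, they give the influence function. Applied to a linear perturbation of $P$, they show which directions stay within each model. We have not revisited WT's estimators for the individual models (their Theorems 2–4), on which the main theorem does not depend.

## Appendix

### A Proof of Theorem 1

By A1′ and A4, $E(Y\mid D,Z,X,U)=E\{Y(0)\mid X,U\}+\tau D$. By A2, $E(w\mid X,U)=0$ and $E(wD\mid X,U)=c$. Thus (2) gives
$$
\delta^Y=E(wY\mid X)=E(\tau c\mid X),\qquad \delta^D=E(wD\mid X)=E(c\mid X).
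$$
If $\tau$ or $c$ depends on $X$ alone, then $\delta^Y=E(\tau\mid X)\,\delta^D$. Divide by $\delta^D$ and average over $X$. ∎

### B Proof of Theorem 2

A subscript $t$ marks a quantity computed under $P_t$. The variable $R$ is always the residual of $P$. Functions of $X$ have zero contrast, so the contrast of $R$ under $P_t$ is
$$
\delta_t^R=\delta_t^Y-\delta\,\delta_t^D=\delta_t^D(\delta_t-\delta).
$$

**Part (i).** The first identity in (2), under $P_t$, gives $E_t(H_tR\mid X)=\delta_t-\delta$. The second, under $P$, gives $E(H_tR)=0$, since $H_t$ is a bounded function of $(Z,X)$. So the variable $\delta+H_tR$ has mean $\Delta(P_t)$ under $P_t$ and mean $\Delta(P)$ under $P$. Subtracting,
$$
\frac{\Delta(P_t)-\Delta(P)}{t}=E\{(\delta+H_tR)\,s_t\}. \tag{5}
$$
As $t\to0$, $P_t\to P$ in total variation, so the four conditional probabilities of $(D,Z)$ given $X$ converge in probability. Hence $H_t\to H$ in probability, and boundedly by positivity. It follows that $H_tR\to HR$ in $L^2(P)$. Therefore (5) tends to $E\{(\delta+HR)s\}=E(\varphi s)$, and $\varphi$ is a gradient.

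For bounded $s$ with mean zero, the *tilt* $(1+ts)\,dP$ is a path for small $|t|$. Such $s$ are dense in $L_0^2(P)$, so $\varphi$ lies in the nonparametric tangent space.

**Part (ii).** A tilt with $E(s\mid Z,X)=0$ preserves the law of $(Z,X)$, so by (2) it has $\delta_t^V=\delta^V+tE(wVs\mid X)$. The following tilts therefore stay in the union.

| Condition on the bounded, mean-zero $s$ | Left unchanged | Model |
|---|---|---|
| $s$ is a function of $(Z,X)$ | the law of $(Y,D)$ given $(Z,X)$ | $\mathcal M_1$ |
| $E(s\mid Z,X)=0$ and $E(wDs\mid X)=0$ | $f$ and $\delta^D$ | $\mathcal M_2$ |
| $E(s\mid Z,X)=0$ and $E(wRs\mid X)=0$ | $f$ and $\delta$, since $\delta_t^R=0$ | $\mathcal M_3$ |

We show that every bounded, mean-zero $s$ lies in the closed span of these scores. Subtracting $E(s\mid Z,X)$, which is of the first kind, we may assume that $E(s\mid Z,X)=0$.

Within each stratum of $X$, let $e$ be the residual of $R$ after least-squares projection on $(1,Z,D)$. Let $u$ be the residual of $\operatorname{sign}(e)$ after the same projection. Since $Z$ is binary and the projection is self-adjoint,
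$$
E(u\mid Z,X)=0,\qquad E(Du\mid X)=0,\qquad E(Ru\mid X)=E(|e|\mid X)=:\kappa .
$$
In a stratum with $\kappa=0$, $R$ and hence $Y$ are affine in $(D,Z)$. By N, $R$ is then affine in $D$ alone. As $E(R\mid Z,X)=0$ and $\delta^D\ne0$, this forces $R=0$ in that stratum. So there is a finite function $\lambda(X)$ with $\lambda\kappa=E(wRs\mid X)$. Now write
$$
s=\frac{\lambda u}{w}+\Big(s-\frac{\lambda u}{w}\Big). \tag{6}
$$
The two terms satisfy the equations in the second and third rows of the table, respectively.

It remains to make them bounded. Let $K(X)$ be one plus the sum of the absolute projection coefficients of $\operatorname{sign}(e)$, so that $|u|\le K$. The coefficients can be chosen measurably using the Moore–Penrose inverse. Multiply (6) by the indicator of $\{|\lambda|K\le m\}$, a function of $X$. This preserves the equations and makes both terms bounded. The left side tends to $s$ in $L^2(P)$ as $m\to\infty$. Hence the tangent space is $L_0^2(P)$, and it contains the gradient $\varphi$. ∎

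**Remark 2.** Part (i) also holds along paths with densities $q_t$ that are differentiable in quadratic mean, provided positivity is uniform and $E_t(\delta^2+R^2)$ is bounded. With $F_t=\delta+H_tR$, the difference quotient is
$$
\int F_t(\sqrt{q_t}+\sqrt{q_0})\,\frac{\sqrt{q_t}-\sqrt{q_0}}{t}
=\tfrac12E\big\{F_t(\sqrt{q_t/q_0}+1)\,s\big\}+o(1),
$$
by the Cauchy–Schwarz inequality. The factor multiplying $s$ is bounded in $L^2(P)$ and tends to $2F_0$ in probability, hence weakly. The limit is again $E(\varphi s)$.

### C Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** We have $E(\tilde wZ\mid X)=\rho$. For $V=Y$ or $V=D$, equation (1) gives
$$
E(\tilde w\tilde V\mid X)=E(\tilde w\mid X)\,\{p_0^V-p_0^V(X;\theta)\}+\rho\,\delta^V=\rho\,\delta^V ,
$$
because the hypothesis makes one factor of the first term zero. All three lines of (4) follow by linearity and $\delta^Y=\delta\,\delta^D$.

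If the functions listed in some $\mathcal M_j$ take their true values, then the hypothesis holds, and either $a=\delta$ or $(\rho,b)=(1,\delta^D)$. The product in the last line of (4) is then zero. ∎

**Proof of Theorem 3.** Let $P\in\mathcal M_j$. By R2, Proposition 1 applies at $(\gamma^*,\theta^*)$. If the model for $\delta^D$ is correct, the first line of (4) shows that the true $\beta$ solves its population equation, so it equals $\beta^*$. If the model for $\delta$ is correct, the second line shows in the same way that $\alpha^*$ is the true value. Thus $\nu^*$ gives the true values of all functions listed in $\mathcal M_j$, and $E\psi_3(\nu^*)=\Delta$.

By R1, R3, the mean value theorem and the uniform law of large numbers,
$$
\hat\Delta_{mr}-\Delta=\mathbb P_n\{\psi_3(\nu^*)-\Delta+J^{\mathsf T}\xi\}+o_p(n^{-1/2}),
\qquad J=\nabla_\nu E\psi_3(\nu)\big|_{\nu^*}. \tag{7}
$$
The summand has mean zero and finite variance, which proves (i).

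At the intersection, all five functions are true at $\nu^*$, so $\psi_3(\nu^*)-\Delta=\varphi$. Changing only $\gamma$ leaves the functions of $\mathcal M_1$ true. Changing only $\alpha$ or $\theta$ leaves those of $\mathcal M_2$ true. Changing only $\beta$ leaves those of $\mathcal M_3$ true. By Proposition 1, $E\psi_3$ is therefore constant along each coordinate line near $\nu^*$, and $J=0$.

The functions $h$ and $g$ enter the summand in (7) only through $\xi$, which has dropped out. This gives the expansion in (ii), and Theorem 2 identifies its variance as the efficiency bound. ∎

### D The bound in the union when N fails

This example is not used in the proofs above. Let $X$ be uniform on $\{0,1\}$, and let
$$
f(1\mid0)=\tfrac12,\qquad f(1\mid1)=\tfrac14,\qquad P(D=1\mid Z,X)=\tfrac14+\tfrac12Z,\qquad Y=Z.
$$
Take constant working models for $\delta$ and $\delta^D$, and saturated models for the other functions. All are correct. Here $\delta=2$, $H=2w$, $E(R^2\mid Z,X)=3/4$ and $\varphi=HR$. So $E(\varphi^2\mid X)$ is $12$ at $X=0$ and $16$ at $X=1$, and $E\varphi^2=14$.

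Every path preserves $Y=Z$, so $\delta_t=1/\delta_t^D$. In each of the three models $\delta_t$ is therefore constant, and $\Delta(P_t)=\delta_t(0)=\delta_t(1)$. By Theorem 2(i), applied within a stratum, $2\cdot\mathbf 1\{X=x\}\varphi$ is a gradient in the union for each $x$. The average of these two gradients with weights $4/7$ and $3/7$ is again a gradient, and its variance is $96/7<14$. The efficiency bound is at most the variance of any gradient, so it is below $E\varphi^2$.

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

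Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K. and Robins, J. M. (2022). Locally robust semiparametric estimation. *Econometrica* 90, 1501–1535.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association* 116, 162–173.

Evans, R. J. (2020). Model selection and local geometry. *Annals of Statistics* 48. arXiv:1801.08364.

Frauen, D. and Feuerriegel, S. (2022). Estimating individual treatment effects under unobserved confounding using binary instruments. arXiv:2208.08544.

Levis, A. W., Kennedy, E. H. and Keele, L. (2024). Nonparametric identification and efficient estimation of causal effects with instrumental variables. arXiv:2402.09332.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, vol. 4, 2111–2245. Elsevier.

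Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics – Theory and Methods* 23, 2379–2412.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer" by P. J. Bickel and J. Kwon. *Statistica Sinica* 11, 920–936.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

Syrgkanis, V., Lei, V., Oprescu, M., Hei, M., Battocchi, K. and Lewis, G. (2019). Machine learning estimation of heterogeneous treatment effects with instruments. *Advances in Neural Information Processing Systems* 32.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B* 80, 531–550. arXiv:1611.09925.

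White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
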